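# Both Worlds or Little Memory: The Space Complexity of Best-of-Both-Worlds Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-of-both-worlds bandit algorithm has regret $\widetilde O(\sqrt{KT})$ against an oblivious adversary and regret $O(\sum_i\log T/\Delta_i)$ on stochastic instances, without being told which it faces. Up to logarithmic factors, either guarantee alone is attainable with polylogarithmic memory. We prove that the two together require $\Omega(K)$ bits, and we determine the price of having fewer.

With $W\le K$ bits and adversarial regret $T^{1-\Omega(1)}$, the stochastic regret must grow by a factor $\Omega(K/W)$. For every $W$ above a polylogarithmic threshold, we give an algorithm that loses a factor $\widetilde O(K/W)$ and keeps near-minimax adversarial regret. The bounds also match on individual gap profiles, up to logarithmic factors in regret and memory: every arm ranked below $W$ costs as much as the $W$-th best arm. When many arms tie for best, the optimal product of the two regrets is $\widetilde\Theta(KT)$.

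The lower bound adapts the information bottleneck that Huang, Lyu, Zhu and Huang developed for batched bandits to learners with unrestricted adaptivity.

## 1 Introduction

In the $K$-armed bandit problem, a learner pulls an arm $A_t$ in each round $t\in[T]$ and observes only its reward $g_t(A_t)\in[0,1]$. The rewards may be i.i.d. over time, or they may be fixed in advance by an adversary. In the first case, write $0=\Delta_{(1)}\le\Delta_{(2)}\le\dots\le\Delta_{(K)}$ for the sorted gaps to the best mean, and let

$$H:=\sum_{i=2}^K\frac1{\Delta_{(i)}}.$$

**Two worlds.** Bubeck and Slivkins [BS12] showed that a single algorithm can be nearly optimal in both cases. Tsallis-INF [ZS21] has adversarial regret $O(\sqrt{KT})$ and, when the best arm is unique, stochastic regret $O(H\log T)$. These algorithms keep a statistic for every arm.

**Limited space.** Neither world by itself needs that much memory. A constant number of words gives stochastic regret $\widetilde O(H)$ [LPSY18], and polylogarithmically many bits give adversarial regret $\widetilde O(\sqrt{KT})$ [XWH+26].

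Can a learner with little memory be nearly optimal in both worlds at once? To our knowledge, neither a lower bound nor an algorithm with sublinear memory was known. We show that the answer is no, and that the loss is described by

$$H_w:=\sum_{i=2}^K\frac1{\Delta_{(\min\{i,w\})}}.$$

This quantity charges the best $w$ arms their usual price, and charges each remaining arm the price of the $w$-th. It equals $H$ for $w\ge K$, and for $2\le w\le K$,

$$H\le H_w\le\frac{K-1}{w-1}\,H.\tag{1}$$

**Theorem 1 (Informal).** *Consider a $W$-bit algorithm with adversarial regret $R$. On every gap profile with $\Delta_{(2)}\gtrsim R/T$, rounded to powers of two, its stochastic regret is $\widetilde\Omega(H_{8W})$. If $R\le T^{1-\Omega(1)}$ and $T$ is at least a suitable polynomial in $K$, then a guarantee of $O(H\log T)$ requires $W=\Omega(K)$.*

**Theorem 2 (Informal).** *For every $W\ge\operatorname{polylog}T$, some $W$-bit algorithm has adversarial regret $\widetilde O(\sqrt{KT})$ and stochastic regret $\widetilde O(H_w)$, where $w=\Theta(W/\log T)$.*

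Sections 4 and 5 contain the formal statements.

**Our contributions.**

- **A linear memory requirement.** The best ratio of stochastic regret to $H$ that $W\le K$ bits can guarantee is $\widetilde\Theta(K/W)$. The lower bound loses no logarithmic factor.
- **A bound for each gap profile.** Both theorems are expressed through $H_w$. In particular, polylogarithmic memory does suffice for the weaker stochastic guarantee $\widetilde O(K/\Delta_{(2)})$.
- **A polynomial price for ties.** Suppose that $8W$ arms are optimal, that the others have gap $1/2$, and that $K\ge136W$. With unrestricted memory, logarithmic regret on this instance is compatible with near-minimax adversarial regret [Ito21, JLL23]. With $W$ bits, adversarial regret $R$ forces stochastic regret $\Omega(KT/R)$. Our algorithm matches this up to logarithms.

**Remark.** The lower bound allows a free clock, a free random seed and a policy update after every pull, and its adversary is oblivious. Our construction uses only fresh random bits.

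### 1.1 Technical Overview

**The starting point.** Huang, Lyu, Zhu and Huang [HLZH26] hide a set of good arms among bad ones and record which arms are pulled more than $n$ times. A change of measure confined to the first $n$ pulls shows that each good arm often crosses this threshold. Low regret means that few bad arms do. The record is therefore informative about the hidden set. In their batched model, that information has to pass through memory.

**Robustness forces repeated exploration.** Suppose arm $j$ has gap $\Delta$. By time $t$ the learner has gained at most $\Delta t$ on it. An adversary who now makes $j$ the best arm by a margin of order $\varepsilon$ exhausts this credit, and the budget $R$, in $O((R+\Delta t)/\varepsilon)$ rounds. So even on a stochastic instance, every good arm must be pulled about $1/\varepsilon^2$ times, with constant probability, in every window of that length.

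**What is not remembered must be found again.** Our learner adapts within a window, so its pulls are not a function of its memory at the start of the window. We therefore track the *order* in which arms cross the threshold. Hide each good arm in its own group of bad arms of gap $\varepsilon$. Without prior information, the ranks of the good arms in the crossing orders are independent and uniform, whatever the learner does. The memory supplies $W$ bits about their locations, and the pulls below the threshold supply a small constant per group. With $8W$ groups, many good arms must cross late, after many bad ones. Each window then costs $\Omega(K/\varepsilon)$. The number of windows is proportional to $\varepsilon$, so $\varepsilon$ cancels.

**Upper bound intuition.** We run phased elimination against an incumbent, but eliminate nothing until the survivors fit in memory. This delay produces $H_w$. To guard against an adversary without storing per-arm statistics, we test randomly drawn arms at all time scales. An arm that gains substantially on the incumbent does so on many disjoint intervals, so it is caught on one of them. The learner then switches to an adversarial algorithm.

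**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 prove the lower and upper bounds. Section 6 lists what remains open.

## 2 Related Work

**Best of both worlds.** The approach of [BS12, AC16] is to eliminate arms, keep testing them at a decreasing rate, and switch algorithms when a test fails. Our algorithm follows this outline. The lower bounds of Auer and Chiang [AC16] also improve a suboptimal arm during one of a sequence of growing phases, although they concern high-probability guarantees and adaptive adversaries. Later work includes regularization methods and general reductions [ZS21, Ito21, JLL23, DWZ23]. None of these papers restricts memory.

**Space-bounded learning.** For adversarial bandits, Xu and Zhao [XZ21] gave the first algorithm with sublinear memory. With polylogarithmic memory, the regret was reduced to $\widetilde O(KT^{2/3})$ [BGW+26], $\widetilde O(K^{1/3}T^{2/3})$ [BCC26] and $\widetilde O(\sqrt{KT})$ [XWH+26]. Memory lower bounds are known for prediction with experts [SWXZ22, PR23], for lookahead identification [BCC26], and for bandits with few batches [HLZH26, LH26].

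**Our setting and tools.** The closest work is [HLZH26]. We take from it the hidden good set, the sampling threshold, the localized change of measure, and the comparison of required information with memory. Our scan against a frozen incumbent also resembles its algorithm and that of [LPSY18].

Altering only part of a reward stream appears earlier in [SJR17]. Treating the state at the start of a window as advice is standard in time–space lower bounds [BC82] and is used for experts in [PR23]. Random tests at several time scales are familiar from non-stationary bandits [AGO19] and from [PR23].

## 3 Preliminaries

### 3.1 Notation

Logarithms are natural unless a base is shown, and information is measured in nats. Tildes hide factors polylogarithmic in $T$. We assume $2\le K\le T$.

### 3.2 Space-bounded algorithms

For an integer $W\ge1$, a *$W$-bit algorithm* has a state $M_t$ taking at most $2^W$ values and a seed $U$ independent of the rewards. The action $A_t$ is a function of $(t,U,M_{t-1})$. The next state is a function of these and of $g_t(A_t)$.

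### 3.3 The two worlds

An algorithm has *adversarial regret at most $R$* if, for every fixed table $g\in[0,1]^{T\times K}$ and every arm $i$,

$$\mathbb E\sum_{t=1}^T\bigl(g_t(i)-g_t(A_t)\bigr)\le R.$$

By averaging, the same holds for a random table independent of $U$.

In a *stochastic instance* $\nu$, all rewards are independent and arm $i$ has a fixed law with mean $\mu_i$. Put $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$, and let $\Delta_{\min}$ be the smallest positive gap. The regret is $\mathrm{Reg}(\nu)=\mathbb E\sum_t\Delta_{A_t}$. We write $\overline{\mathrm{Reg}}(\nu)$ for its average over all permutations of the arms.

### 3.4 Results used from earlier work

**Fact A (localized change of measure [HLZH26, Section 4.1]).** *Run one policy, with a seed independent of the rewards, in two stochastic environments that differ only at arm $j$. Let that arm have law $P$ under $\mathbb P_0$ and law $Q$ under $\mathbb P_1$, and let $N_j$ be its number of pulls. For every integer $n\ge0$,*

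$$\mathbb P_0(N_j\le n)\le\sqrt{\mathbb P_1(N_j\le n)}\;e^{n\chi^2(P\|Q)/2}.$$

**Fact B ([XWH+26, Appendix D]).** *For $K\le T$, there is an algorithm with $\operatorname{polylog}T$ bits and adversarial regret $\sqrt{KT}\operatorname{polylog}T$.*

Fact B is needed only to instantiate the reduction in Theorem 2. We also use Bernstein's inequality, the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$, and

$$\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\chi^2(\mathrm{Ber}(p)\|\mathrm{Ber}(q))=\frac{(p-q)^2}{q(1-q)}.\tag{2}$$

## 4 Lower Bounds on Stochastic Regret under Space Constraints

In this section, $\mathcal A$ is a $W$-bit algorithm with adversarial regret at most $R$, where $R\ge\sqrt T$. All stochastic instances are Bernoulli with means in $[1/4,3/4]$.

**Theorem 1 (Formal).** *Suppose that $\nu$ has $k=8W$ "good" arms with gaps at most $\Delta$. Suppose also that it has $m\ge128W$ further "bad" arms whose gaps all equal $\varepsilon$, where $\varepsilon\ge\max\{\Delta,65R/T\}$. If the arms are permuted uniformly at random, the expected regret that $\mathcal A$ incurs on the bad arms is at least*

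$$2^{-21}\,\frac m\Delta\,\log\Bigl(1+\frac{\Delta T}{R}\Bigr).$$

*For $\Delta=0$, this expression is read as $2^{-21}mT/R$.*

**Corollary 3.** *There is a universal constant $c>0$ for which the following hold.*

*(a) Let $K\ge136W$, $R\le T^{1-\gamma}$ and $T^\gamma\ge K^2$, where $\gamma>0$. If $\mathrm{Reg}(\nu)\le\alpha H\log T$ on every instance with a unique best arm, then $\alpha\ge c\gamma K/W$.*

*(b) If $\Delta_{(2)},\dots,\Delta_{(K)}$ are powers of two and are at least $65R/T$, then $\overline{\mathrm{Reg}}(\nu)\ge cH_{8W}/\log T$. The factor $1/\log T$ can be dropped when $K\ge272W\log_2T$.*

*(c) Let $K\ge136W$ and $R\le T/130$. If $8W$ arms have mean $3/4$ and the rest have mean $1/4$, then $\overline{\mathrm{Reg}}(\nu)\ge cKT/R$.*

Rounding gaps down to powers of two changes $H_w$ by at most a factor of two. Part (b) therefore covers every profile with $\Delta_{(2)}\ge130R/T$, up to this rounding.

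**The hard family.** Set

$$d=16\Bigl\lfloor\frac m{16k}\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac1{64\varepsilon^2}\Bigr\rfloor,$$

so that $m/2\le kd\le m$. Form $k$ disjoint groups, each with one good arm and $d-1$ bad arms. Condition on the set of positions occupied by each group, and on the positions of all other arms.

The bad arms have the same law. The instance is thus determined by $Z=(Z_1,\dots,Z_k)$, where $Z_j$ is the location of the good arm within group $j$. The vector $Z$ is uniform on $[d]^k$.

A *window* is an interval of rounds $(t,t+L]\subseteq[T]$ with

$$L\ge64(R+\Delta t)/\varepsilon.\tag{3}$$

An arm *crosses* when it is pulled for the $(n+1)$-st time within the window.

**Proof roadmap.**

- **(A)** In each window, each good arm crosses with probability at least $1/2$.
- **(B)** Few good arms can be among the first of their group to cross.
- **(C)** Many bad arms therefore cross in each window, and we sum over disjoint windows.

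### 4.1 Exploration of Every Good Arm in Every Window

**Lemma 4.** *Let $R/T\le\varepsilon\le1/2$ and $\Delta\le\varepsilon$, and define $n$ as above. On any instance and in any window, an arm $j$ with $\Delta_j\le\Delta$ crosses with probability at least $1/2$.*

*Proof.* Let $\mathbb P_0$ be the law under the given instance. Define a second random table, with law $\mathbb P_1$, as follows. Through round $t$ it follows the instance. During the window, arm $j$ has mean $\mu^\star+\varepsilon/4$ and the other arms are unchanged. After the window, all rewards are zero.

Let $N_j$ count the pulls of $j$ in the window. Since $R\varepsilon\ge R^2/T\ge1$, condition (3) gives $L\ge2n$. The adversarial guarantee with comparator $j$ yields

$$R\ \ge\ -\Delta t+\frac\varepsilon4\,\mathbb E_1[L-N_j]\ \ge\ -\Delta t+\frac{\varepsilon L}8\,\mathbb P_1(N_j\le n).$$

Hence $\mathbb P_1(N_j\le n)\le1/8$.

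The pair $(U,M_t)$ has the same law in both environments and is independent of the rewards in the window. We may therefore apply Fact A to the window, with this pair as the seed. The two means of arm $j$ differ by at most $5\varepsilon/4$, and the larger one lies in $[1/4,7/8]$. By (2), the $\chi^2$-divergence is at most $15\varepsilon^2$. Thus

$$\mathbb P_0(N_j\le n)\le8^{-1/2}e^{15/128}<1/2.\qquad\square$$

### 4.2 An Information Bound on the Crossing Order

Fix a window. In each group, list first the positions that cross, in the order in which they do so. Then list the remaining positions by index. Let $J_j\in[d]$ be the rank of the good arm in the list of group $j$, and put

$$F=\sum_{j=1}^k\mathbb I\{J_j\le d/16\}.$$

**Lemma 5.** $\mathbb EF\le k/3$.

*Proof.* Generate the rewards in the window from two tables.

- The *prefix table* $\Pi$ holds the first $n$ rewards of every position in every group.
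- The *tail table* $\Theta$ holds a $\mathrm{Ber}(\mu^\star-\varepsilon)$ stream for every such position. It also holds one stream for each good arm and one for each arm outside the groups, with the laws of those arms.

After its first $n$ pulls, a position in group $j$ reads the stream of the $j$-th good arm if it is position $Z_j$. Otherwise it reads its own stream. This produces the correct law. The table $\Theta$ is independent of $(Z,U,M_t,\Pi)$, and $\Pi$ is independent of $(U,M_t)$ given $Z$.

Put $V=(U,M_t,\Pi,\Theta)$. The run in the window, and hence $J=(J_1,\dots,J_k)$, is a function of $(Z,V)$.

**1. The information in $V$.** Since $U$ is independent of $Z$, the chain rule gives

$$I(Z;V)=I(Z;M_t\mid U)+I(Z;\Pi\mid U,M_t).$$

The first term is at most $W\log2\le k/8$.

For the second, let $Q_0$ be the law under which all entries of $\Pi$ are independent $\mathrm{Ber}(\mu^\star-\varepsilon)$ variables. Given $Z$, only the $kn$ entries at good positions can have a different mean, and the difference is at most $\varepsilon$. By (2),

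$$I(Z;\Pi\mid U,M_t)\le\mathbb E\,\mathrm{KL}(P_{\Pi\mid Z}\,\|\,Q_0)\le kn\cdot\frac{16\varepsilon^2}3\le\frac k{12}.$$

**2. For each fixed $V$, the map $Z\mapsto J$ is a bijection of $[d]^k$.** It suffices to recover $Z$ from $(J,V)$. Replay the window from the state $M_t$. The first $n$ rewards of a position can be read from $\Pi$ without knowing $Z$. When a position in group $j$ is about to receive its $(n+1)$-st pull, its rank in the crossing order is known. It is the good position exactly when that rank equals $J_j$, so we know which tail stream to read.

The replay can therefore be completed. It determines the list of each group, and $Z_j$ is entry number $J_j$ of list $j$.

**3. Change of measure.** Let $Q$ be the product of the marginal laws of $Z$ and $V$. By Step 2, $J$ is uniform on $[d]^k$ under $Q$, so $F$ has law $\mathrm{Bin}(k,1/16)$. The Donsker–Varadhan inequality gives

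$$\mathbb EF\le I(Z;V)+k\log\Bigl(1+\frac{e-1}{16}\Bigr)\le\frac k8+\frac k{12}+\frac k8=\frac k3.\qquad\square$$

### 4.3 From Information to Regret

*Proof of Theorem 1.* Fix a window. By Lemmas 4 and 5, the expected number of groups whose good arm crosses with rank above $d/16$ is at least $k/2-k/3=k/6$. In each such group, at least $d/16$ bad arms cross. Each of them costs at least $(n+1)\varepsilon\ge1/(64\varepsilon)$. The expected regret on bad arms in the window is thus at least

$$\frac{kd}{96}\cdot\frac1{64\varepsilon}\ \ge\ \frac m{12288\,\varepsilon}.\tag{4}$$

Define $t_0=0$ and $t_{b+1}=t_b+\lceil64(R+\Delta t_b)/\varepsilon\rceil$. Let $B$ be the largest index with $t_B\le T$. This gives $B$ disjoint windows, and $B\ge1$ because $\varepsilon\ge65R/T$. Put

$$\varphi(t)=\int_0^t\frac{du}{R+\Delta u}=\frac1\Delta\log\Bigl(1+\frac{\Delta t}R\Bigr).$$

Each increment $\varphi(t_{b+1})-\varphi(t_b)$ is at most $65/\varepsilon$. Hence $2B\ge B+1\ge\varepsilon\varphi(T)/65$. Multiplying (4) by $B$ gives at least $m\varphi(T)/(130\cdot12288)\ge2^{-21}m\varphi(T)$. This holds for every value of the positions on which we conditioned. $\square$

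*Proof of Corollary 3.* (a) Take one best arm, $8W-1$ arms with gap $\Delta=\sqrt{R/T}\le1/K$, and $K-8W\ge\max\{128W,K/2\}$ arms with gap $1/2$. Then $H\le8W/\Delta+2K\le10W/\Delta$. Theorem 1 gives

$$\overline{\mathrm{Reg}}(\nu)\ge2^{-23}\gamma K\log T/\Delta.$$

Comparing the two bounds proves the claim.

(b) For a suboptimal arm $i$, apply Lemma 4 with $t=0$, $\Delta=\varepsilon=\Delta_i$ and $L=\lceil64R/\Delta_i\rceil\le T$. That arm costs at least $1/(128\Delta_i)$, so $\overline{\mathrm{Reg}}(\nu)\ge H/128$. If $K<272W\log_2T$, then $H_{8W}=O(H\log T)$ by (1), and we are done.

Otherwise take the best $8W$ arms as good, with $\Delta=\Delta_{(8W)}$. Split the other arms by gap into at most $\log_2T$ classes. The classes with at least $128W$ members contain at least $K-8W-128W\log_2T\ge K/2$ arms in total. Theorem 1 bounds the regret on each of these classes separately, so the bounds add to $\Omega(K/\Delta)$. Finally, $H_{8W}\le H+K/\Delta$.

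(c) Apply Theorem 1 with $\Delta=0$ and $\varepsilon=1/2$. $\square$

**Interpretation.** The good arms determine how often the learner must look again. If it cannot remember where they are, it pays for the bad arms each time it looks.

## 5 Upper Bound for Both Worlds under Space Constraints

The construction is a reduction. It takes a *fallback* algorithm with $W_0$ bits and adversarial regret $R_0$, a list size $w\in\{2,\dots,K\}$, and a slack $\Gamma>0$.

We replace each observed reward by a Bernoulli variable with that mean. This preserves both notions of regret, so we may assume that rewards are binary.

Let $\Lambda=\lceil C_0\log T\rceil$ for a sufficiently large universal constant $C_0$. We assume $T\ge\Lambda^6K$. Otherwise, always pulling one arm already satisfies Theorem 2.

### 5.1 Algorithm Description

**Epochs.** Epoch $e=0,1,\dots$ has accuracy $\varepsilon_e=2^{-e}$, an active set $\mathcal C_e$, and an incumbent $a_e\in\mathcal C_e$. The active sets are nested, starting from $\mathcal C_0=[K]$.

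The *level* $\ell_e(i)$ of arm $i$ is the largest $r\le e$ with $i\in\mathcal C_r$. Define

$$G_{e,r}=\{i\ne a_e:\ell_e(i)=r\},\qquad L_e=\Lambda^6\sum_{i=1}^K4^{\ell_e(i)},\qquad\Psi_e=\sum_{i\ne a_e}2^{\ell_e(i)}.$$

The epoch lasts $L_e$ rounds, unless the horizon or an alarm ends it earlier.

**Testers.** Several testers run during an epoch, each testing at most one arm at a time. A tester of *rate* $q$ owns two tickets, $+$ and $-$. Each round draws one ticket $O_t$ independently. Each of a tester's two tickets has probability $q$, and a blank ticket takes the remaining probability.

If $O_t$ is the $+$ ticket of a tester that is currently testing an arm, the learner pulls that arm. In every other case it pulls $a_e$. For a given tester, put

$$\hat x_t(i)=\frac{\mathbb I\{O_t=+\}\,g_t(i)-\mathbb I\{O_t=-\}\,g_t(a_e)}q,\qquad\operatorname{err}_q(u)=2\sqrt{\frac{u\Lambda}q}+\frac{2\Lambda}q.$$

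Each tester also has an *offset* $\beta$. After $u$ rounds of testing arm $i$, its *score* is $S_u=\beta u+\sum\hat x_t(i)$, where the sum runs over those rounds. A tester that drops its arm stays idle until its next scheduled test.

**The scan.** One tester has rate $q=\Lambda^{-4}$ and offset $0$. It tests the arms of $\mathcal C_e\setminus\{a_e\}$ in turn, on consecutive intervals of length $\tau=\Lambda^64^e$. It drops an arm as soon as

$$S_u\le-2\varepsilon_eu-\operatorname{err}_q(u).$$

The *survivors* are the tested arms that are not dropped, together with $a_e$, which receives final score $0$.

**The monitors.** For each nonempty $G=G_{e,r}$, set

$$\beta=\begin{cases}\varepsilon_r,&r<e,\\-\varepsilon_e,&r=e,\end{cases}\qquad\rho=\frac{\varepsilon_rL_e}8+\frac\Gamma\Lambda,\qquad s=\Lambda|G|,\qquad h=\frac\rho{2s}.$$

For each power of two $\tau\in[h/(2\Lambda),\,2L_e/s]$, run a tester with offset $\beta$ and rate $q_\tau=\Lambda^4\tau/h^2$. It cuts the epoch into consecutive blocks of length $\tau$, and in each block tests a fresh uniformly random arm of $G$. It drops the arm if $S_u\le-2h$. It raises an *alarm* if $S_u\ge h/(2\Lambda)$.

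> **Algorithm 1.** Start with $\mathcal C_0=[K]$ and $a_0=1$. For $e=0,1,\dots$:
>
> 1. Run the scan and the monitors for $L_e$ rounds.
> 2. If an alarm is raised, stop all testers and run a fresh copy of the fallback for the rest of the horizon.
> 3. Otherwise, let $a_{e+1}$ be a survivor with the largest final score.
> 4. If there are at most $w$ survivors, let $\mathcal C_{e+1}$ be the set of survivors. If there are more, let $\mathcal C_{e+1}=\mathcal C_e$.

### 5.2 Algorithm Analysis

**Theorem 2 (Formal).** *Algorithm 1 uses $W_0+O(w\log T+\log^3T)$ bits. Its adversarial regret is at most*

$$R_0+\Gamma+O\bigl(\sqrt{KT}\log^4T\bigr).$$

*On every stochastic instance,*

$$\mathrm{Reg}(\nu)=O\Bigl(\log^7T\cdot\min\Bigl\{H_w,\ \frac K{\Delta_{\min}}+\frac{KT}\Gamma\Bigr\}\Bigr).$$

With the fallback of Fact B and $\Gamma=\sqrt{KT}$, this gives the informal statement. It matches Corollary 3(b) and, by (1), Corollary 3(a). Larger values of $\Gamma$ match Corollary 3(c).

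We first record some bounds on the schedule. Levels rise by at most one per epoch, so $L_{e+1}\le4L_e$. Every epoch that starts therefore has $4^e\le L_e\le4T$. There are at most $\Lambda/2$ such epochs, and $\sum_eL_e\le5T$. By Cauchy–Schwarz,

$$\max\{\varepsilon_eL_e,\ \Lambda^6\Psi_e\}\le\Lambda^6\sum_i2^{\ell_e(i)}\le2\Lambda^3\sqrt{KT}.\tag{5}$$

Each set $G_{e,r}$ has at most $\Lambda$ scales $\tau$, so an epoch has at most $\Lambda^2$ testers. Also $h\ge\Lambda^5/16$, because $L_e\ge\Lambda^6|G|4^r$.

**Lemma 6 (Feasibility and space).** *The ticket probabilities sum to at most one, and the memory bound of Theorem 2 holds.*

*Proof.* Every monitor rate satisfies

$$q_\tau\le\frac{8\Lambda^4sL_e}{\rho^2}\le\frac{512\Lambda^5|G|4^r}{L_e}.\tag{6}$$

The rates for one set $G$ form a geometric sequence of ratio two. All tickets together therefore have probability at most $2048/\Lambda+2\Lambda^{-4}\le1$.

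Until some scan has at most $w$ survivors, all arms have the same level. From then on, it suffices to store the survivors of that scan, their levels, and the common level of all other arms. The current scan stores its best survivor so far and at most $w+1$ survivor names. Each tester stores an arm, a flag and an integer counter bounded by $T$ in absolute value. All parameters can be recomputed from these data and the starting time of the epoch. $\square$

Let $x_t(i)=g_t(i)-g_t(a_e)$ when the table is fixed, and $x_t(i)=\mu_i-\mu_{a_e}$ on a stochastic instance. For the analysis, draw the tickets and the monitors' arms for a whole epoch, even if an alarm interrupts it.

Let $\mathcal E$ be the event that, for every tester, every scheduled test interval, every prefix $I$ of that interval and every arm $i$,

$$\Bigl|\sum_{t\in I}\bigl(\hat x_t(i)-x_t(i)\bigr)\Bigr|\le\operatorname{err}_q(|I|).$$

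**Lemma 7 (Uniform concentration).** *In either world, $\mathbb P(\mathcal E)\ge1-T^{-2}$. The error bound is at most $\varepsilon_e\tau/4$ for the scan and at most $h/(4\Lambda)$ for a monitor.*

*Proof.* Condition on the history at the start of the epoch. The summands are independent and centered. Their absolute values and their variances are at most $2/q$. By Bernstein's inequality, each bound fails with probability at most $2e^{-\Lambda}$. There are at most $\Lambda^3KT$ bounds in all.

For the scan, $1/q=\varepsilon_e^2\tau/\Lambda^2$, so $\operatorname{err}_q(\tau)\le\varepsilon_e\tau(2\Lambda^{-1/2}+2\Lambda^{-1})$. For a monitor, $1/q_\tau\le2h/\Lambda^3$, so $\operatorname{err}_{q_\tau}(\tau)\le2h\Lambda^{-3/2}+4h\Lambda^{-2}$. $\square$

The *cost* of a tester is the sum of $g_t(a_e)-g_t(A_t)$ over the rounds in which its test arm is pulled on its $+$ ticket. Up to the alarm, the learner's regret is the regret of the incumbents plus the costs of the testers.

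**Lemma 8 (Cost of testing).** *In either world, condition on the history at the start of epoch $e$. The expected cost of its scan is at most $3\Lambda^2\Psi_e$. The expected cost of its monitors is at most*

$$76\Lambda^6\min\{8\Psi_e,\ \Lambda KL_e/\Gamma\}.$$

*Proof.* Whether a tester is running in round $t$, and on which arm, is settled before $O_t$ is drawn. Its expected cost therefore equals $-q\,\mathbb E\sum\hat x_t(i_t)$, where the sum is over its running rounds and $i_t$ is the tested arm. A test that ends after $u$ rounds contributes $q(\beta u-S_u)$ inside this expectation.

A scan score never falls below $-\frac94\varepsilon_e\tau-1/q\ge-3\varepsilon_e\tau$. Each scanned arm thus contributes at most $3q\varepsilon_e\tau=3\Lambda^22^e$.

A monitor score never falls below $-2h-1/q_\tau-1\ge-3h$. A monitor has at most $2L_e/\tau$ blocks. By (6) and $\varepsilon_rL_e\le8\rho$, its expected cost is at most

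$$q_\tau\Bigl(\frac{6hL_e}\tau+\varepsilon_rL_e\Bigr)\le(12+64)\frac{\Lambda^4sL_e}\rho=\frac{76\Lambda^5|G|L_e}\rho.$$

Sum over scales and levels, using $L_e/\rho\le\min\{8\cdot2^r,\ \Lambda L_e/\Gamma\}$. $\square$

**Lemma 9 (Detection).** *Fix a table, the history at the start of epoch $e$, and an arm $i\in G=G_{e,r}$. Put $y_t=x_t(i)+\beta$. On $\mathcal E$, outside an event of probability at most $e^{-\Lambda/2}$, every prefix of the epoch up to and including the first alarm has $\sum y_t\le\rho$.*

*Proof.* The numbers $y_t$ are deterministic under the conditioning, and $|y_t|\le2$. Starting at the beginning of the epoch, repeatedly cut off the shortest interval whose sum is at least $h$. Each such interval has sum less than $h+2$. Until $s$ intervals have been completed, every prefix sum is at most $s(h+2)\le\rho$. It therefore suffices to show that, if $s$ intervals are completed, an alarm occurs by the end of the last one.

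At least $s/2$ of these intervals have length at most $2L_e/s$. In each of them, choose a subinterval $I$ that has sum at least $h$ and is minimal under inclusion. By minimality, every proper prefix of $I$ has sum less than $h$, and every nonempty prefix has positive sum. Hence every subinterval of $I$ has sum greater than $-h$.

Write $I$ as a disjoint union of at most $2\log_2(4T)+2\le\Lambda$ dyadic blocks of the epoch. One of these blocks has sum at least $h/\Lambda$. Its length $\tau$ lies in $[h/(2\Lambda),\,2L_e/s]$, so some monitor performs a test on exactly this block.

Suppose that this test draws arm $i$. On $\mathcal E$, its score stays above $-h-h/(4\Lambda)>-2h$, so the arm is not dropped. At the end of the block the score would be at least $3h/(4\Lambda)$. An alarm is therefore raised by then.

We have found at least $s/2$ disjoint blocks of this kind, and their arms are drawn independently. The probability that none draws $i$ is at most $(1-1/|G|)^{s/2}\le e^{-\Lambda/2}$. $\square$

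**Lemma 10 (Stochastic invariants).** *On a stochastic instance and on $\mathcal E$, the following hold in every epoch.*

1. *All optimal arms are active, and $\Delta_{a_e}\le\varepsilon_e$.*
2. *Every survivor has gap at most $4\varepsilon_e$, and every arm dropped by the scan has gap at least $2\varepsilon_e$.*
3. *No alarm is raised.*
4. *$\Psi_e\le16H_w$.*

*Proof.* Item 1 holds for $e=0$. Assume it for epoch $e$.

An arm dropped by the scan has $\mu_i-\mu_{a_e}\le-2\varepsilon_e$. A survivor has

$$\mu_i-\mu_{a_e}\ge-2\varepsilon_e-2\operatorname{err}_q(\tau)/\tau\ge-\tfrac52\varepsilon_e.$$

This proves item 2 and shows that the optimal arms survive. The final score of each survivor, divided by $\tau$, is within $\varepsilon_e/4$ of $\mu_i-\mu_{a_e}$. The survivor with the largest score thus has gap at most $\varepsilon_e/2$. This is item 1 for epoch $e+1$.

For item 3, take $i\in G_{e,r}$. If $r<e$, the scan dropped $i$ in epoch $r$, so $\mu_i-\mu_{a_e}\le-2\varepsilon_r+\varepsilon_e\le-\varepsilon_r$. If $r=e$, then $\mu_i-\mu_{a_e}\le\varepsilon_e$. In both cases $x_t(i)+\beta\le0$, so monitor scores never exceed $h/(4\Lambda)$.

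For item 4, we claim that for each $r\le e$,

$$|\mathcal C_r|-1\le\#\{2\le i\le K:\Delta_{(\min\{i,w\})}\le8\varepsilon_r\}.$$

This is immediate for $r=0$. For $r\ge1$, the survivors of epoch $r-1$ have gaps at most $8\varepsilon_r$. If there are at most $w$ of them, they form $\mathcal C_r$ and the claim follows. If there are more, then $\Delta_{(w)}\le8\varepsilon_r$ and the right side equals $K-1$.

Since $|G_{e,r}|\le|\mathcal C_r|-1$, we conclude that

$$\Psi_e\le\sum_{i=2}^K\ \sum_{r\ge0:\ 2^r\le8/\Delta_{(\min\{i,w\})}}2^r\le16H_w.\qquad\square$$

*Proof of Theorem 2.* Lemma 6 gives the memory bound.

**Adversarial regret.** Fix a table and a comparator $i$. Given the history at an alarm, the fallback has expected regret at most $R_0$ against $i$, since the remaining table can be padded with zeros. By Lemma 8 and (5), the expected cost of all testers is $O(\Lambda^4\sqrt{KT})$.

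It remains to compare $i$ with the incumbents. Let $u_e$ be the number of rounds actually played in epoch $e$, and let $D_e$ be the sum of $g_t(i)-g_t(a_e)$ over those rounds. By Lemmas 7 and 9, with probability at least $1-2T^{-2}$, every epoch satisfies

$$D_e\le\frac\Gamma\Lambda+\begin{cases}\frac98\varepsilon_eL_e,&\text{if }i\in\mathcal C_e,\\[2pt]\varepsilon_r\bigl(L_e/8-u_e\bigr),&\text{if }\ell_e(i)=r<e.\end{cases}$$

The terms $\Gamma/\Lambda$ sum to at most $\Gamma$. By (5), the terms of the first kind sum to $O(\Lambda^4\sqrt{KT})$.

A term of the second kind equals $-\frac78\varepsilon_rL_e$ when the epoch is completed, so only the last epoch can contribute a positive one. If the last epoch is $e=r+1$, its term is at most $\varepsilon_eL_e/4$, which (5) controls. If $e\ge r+2$, its term is at most $\varepsilon_rL_{e-1}/2$ and is cancelled by the term of the preceding epoch. The failure event contributes $O(1)$ in expectation.

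**Stochastic regret: the bound in terms of $H_w$.** The complement of $\mathcal E$ contributes $O(\Lambda^7/T)$ to the expectations below, which both claimed bounds absorb. On $\mathcal E$ there is no alarm.

If $|\mathcal C_e|=1$, the incumbent is optimal. Otherwise $2^e\le\Psi_e$, and by (5) the incumbent's regret in the epoch is at most $\varepsilon_eL_e\le2\Lambda^6\Psi_e$. Together with Lemmas 8 and 10, this bounds the expected regret of each epoch by $O(\Lambda^6H_w)$. The total is $O(\Lambda^7H_w)$.

**Stochastic regret: the bound that allows ties.** By Lemma 8 and $\sum_eL_e\le5T$, the monitors cost $O(\Lambda^7KT/\Gamma)$.

In an epoch with $\varepsilon_e>\Delta_{\min}/4$, the incumbent and the scan together contribute $O(\Lambda^6K2^e)$. These contributions sum to $O(\Lambda^6K/\Delta_{\min})$.

In every later epoch the incumbent is optimal on $\mathcal E$, so scanning an optimal arm has zero expected cost. Suppose a suboptimal arm $i$ has not been dropped after $u$ rounds of its test. Then $(\Delta_i-2\varepsilon_e)u\le2\operatorname{err}_q(u)$, and hence $\Delta_iu\le4\operatorname{err}_q(u)$. With $z=qu\Delta_i$, this reads

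$$z\le8\sqrt{\Lambda z/\Delta_i}+8\Lambda,$$

which gives $z\le80\Lambda/\Delta_i$. Each round of the test costs $q\Delta_i$ in expectation, so the whole test costs at most $81\Lambda/\Delta_i$. The later scans thus cost $O(\Lambda^2K/\Delta_{\min})$ in total. $\square$

## 6 Conclusion

Up to logarithmic factors, the stochastic and adversarial guarantees for bandits each need very little memory, while their combination needs memory linear in the number of arms. With $W$ bits, a robust learner can treat about $W$ arms individually. It must revisit all the others as often as the best of them requires.

Our bounds leave a polylogarithmic gap in regret and a logarithmic gap in memory. In particular, we do not know whether $O(K+\operatorname{polylog}T)$ bits suffice for the exact rates of Tsallis-INF. The bound for individual profiles assumes $\Delta_{(2)}\gtrsim R/T$, and we have not characterized every profile with smaller gaps.
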